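# Discretizing Reward Models Beyond Uniform and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous reward model often gives different scores to equally good responses. Viswanathan et al. (2026) proved that thresholding the reward improves the average of its discriminative ability and specificity, assuming two utility levels and uniform or Gaussian noise of a common scale. We show that no noise model is needed. For two equally likely utility classes with arbitrary reward distributions, one threshold does at least as well as the raw reward at tolerance $\epsilon$ whenever the class quantiles are more than $2\epsilon$ apart. This covers every additive noise law for $\epsilon<1/2$, and the constant $1/2$ is sharp. We also extend the original full-range guarantees to all Gaussian scale mixtures and to wider uniform noise, and we treat classes with unequal variances. For any number of utility levels and any symmetric unimodal noise, rounding does at least as well as the raw reward up to tolerance $2/7$, which is sharp for rounding. The full-range guarantee does not survive many levels: under Gaussian noise, the raw reward can beat every discretization once $\epsilon>1/\sqrt2$.

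## 1 Introduction

A reward model should order responses of different quality and tie responses of equal quality. There are two simple ways to make a continuous reward produce ties. We can ignore differences of at most a *tolerance* $\epsilon$, or we can *discretize* the reward into cells. Neither obviously dominates. A cell boundary separates some nearly identical rewards, while a tolerance separates distant rewards from the same class.

Viswanathan et al. [1] compare the two by a score $T$, the average of discriminative ability and specificity. They assume binary utility and additive noise, with class means one unit apart. They prove that the midpoint threshold beats the raw reward at every $\epsilon\in[0,1)$ in two cases. For uniform noise of width one, the gap is at least $1/6$ [1, §2.5]. For Gaussian noise of common variance, the gap is positive [1, Appendix D]. They list the form of the noise, the common variance and the binary utility as limitations, and they expect the analysis to carry over to more levels. We know of no later strengthening.

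We address all three limitations. Our main result, Theorem 2.2, replaces the noise model with a condition on quantiles. The table lists the tolerances at which we prove that discretization is at least as good as the raw reward.

| Utility | Noise | Discretization | Tolerances | Result |
|---|---|---|---|---|
| binary, balanced | no model | best threshold | below half the quantile gap (sharp) | Theorem 2.2 |
| binary, balanced | any additive law | best threshold | $[0,1/2)$ (sharp) | Corollary 2.3 |
| binary | symmetric unimodal | midpoint | $[0,2-\sqrt2]$ (sharp) | Theorem 3.2 |
| binary | uniform, width $\ge1$ | edge threshold | $[0,1)$ | Proposition 3.3 |
| binary, balanced | symmetric unimodal, class-dependent | threshold at $\epsilon$ or $1-\epsilon$ | $[0,1/2]$ | Theorem 3.4 |
| binary | Gaussian scale mixture | midpoint | $[0,1)$ | Theorem 3.5 |
| any number of levels | symmetric unimodal | rounding | $[0,2/7]$ (sharp) | Theorem 3.6 |

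"Sharp" refers to the noise class and discretization in that row. The two theorems of [1] are special cases of Proposition 3.3 and Theorem 3.5. Proposition 3.7 shows that the Gaussian theorem becomes false when the number of levels is unrestricted.

## 2 Problem Formulation

### 2.1 Discriminative Ability, Specificity, and Loss

**Definitions.** Fix a prompt and draw responses $a,b$ independently from a reference distribution. Each response has a reward $r\in\mathbb R$ and a utility $u\in\{0,\dots,m-1\}$. At least two utility levels have positive probability. Following [1], set
$$D(\epsilon)=P\big(r(a)>r(b)+\epsilon\mid u(a)>u(b)\big),$$
$$\mathrm{Spec}(\epsilon)=P\big(|r(a)-r(b)|\le\epsilon\mid u(a)=u(b)\big),$$
and $T_{\rm raw}(\epsilon)=(D(\epsilon)+\mathrm{Spec}(\epsilon))/2$. We mostly work with the *loss* $L=2(1-T)$, the sum of the two error probabilities.

A *discretization* is a nondecreasing map $f:\mathbb R\to\mathbb Z$. Its score $T_{\rm disc}$ is the score of $f\circ r$, which is the same at every tolerance in $[0,1)$. Let $L^*$ be the infimum of the loss over all discretizations. A *threshold* is a map $\mathbb 1[v>\tau]$ or $\mathbb 1[v\ge\tau]$ with $\tau\in[-\infty,\infty]$.

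In the *additive model*, $r=u+\eta$ with $\eta$ independent of $u$. This is the model of [1] in utility units. Let $\eta'$ be an independent copy of $\eta$, and put
$$G(t)=P(\eta-\eta'>t),\qquad \lambda_k=P\big(u(a)-u(b)=k\mid u(a)>u(b)\big).$$
Then
$$L_{\rm raw}(\epsilon)=2G(\epsilon)+\sum_{k\ge1}\lambda_k\,P(\eta-\eta'\ge k-\epsilon).\tag{1}$$

For binary utility, let $P_i$ be the law of the reward in class $i$, and let $w_i=P(u=i)^2/(P(u=0)^2+P(u=1)^2)$. The classes are *balanced* if they are equally likely. Suppose a threshold misplaces a fraction $\alpha$ of class 1 and a fraction $\beta$ of class 0. Its loss is
$$\alpha+\beta-\alpha\beta+2w_1\alpha(1-\alpha)+2w_0\beta(1-\beta).\tag{2}$$
If the classes are balanced, or if $\alpha=\beta$, this equals the concave function
$$\ell(\alpha,\beta)=2\alpha+2\beta-\alpha^2-\alpha\beta-\beta^2=1-(1-\alpha-\beta)^2+\alpha\beta.$$
If a set of rewards $A$ lies below a set $B$, then tying $A$ with $B$ instead of ordering them lowers the loss by
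$$g(A,B)=2w_0P_0(A)P_0(B)+2w_1P_1(A)P_1(B)-P_0(A)P_1(B).\tag{3}$$

**Proposition 2.1.** *For balanced classes, $L^*$ is attained by a threshold.*

**Proof.** By clipping and dominated convergence, it suffices to consider finitely many cells. If $g(A,B)<0$, then $P_0(A)>P_1(A)$ and $P_1(B)>P_0(B)$. For consecutive cells $A,B,C$, the numbers $g(A,B)$ and $g(B,C)$ therefore cannot both be negative. We can thus merge adjacent cells without raising the loss until at most two remain.

The error rates of a threshold are monotone in $\tau$, and their one-sided limits are again error rates of thresholds. The set of pairs $(\alpha,\beta)$ is therefore compact, and the minimum is attained. ∎

### 2.2 Discretization needs no noise model

Let $Q_i$ be the quantile function of $P_i$.

**Theorem 2.2.** *Let the classes be balanced, with arbitrary reward laws $P_0,P_1$. Let $\epsilon\ge0$, and suppose that*
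$$Q_1(z)>Q_0(z)+2\epsilon\qquad\text{for all }z\in(0,1).\tag{4}$$
*Then the best threshold satisfies $T_{\rm disc}\ge T_{\rm raw}(\epsilon)$. The inequality is strict if, in addition, $T_{\rm raw}(\epsilon)<1$, $P_1$ has no atoms, and the support of $P_0$ is an interval.*

**Proof.** We write the raw loss as a sum of three areas. The sections of these regions turn out to be error rates of thresholds.

In the unit square, define
$$R=\{(s,t):Q_0(s)\ge Q_1(t)-\epsilon\},\qquad R_i=\{(s,t):Q_i(s)-Q_i(t)>\epsilon\}.$$
Then $L_{\rm raw}(\epsilon)=|R|+|R_0|+|R_1|$. If $(s,t)\in R$, then (4) gives $Q_0(s)>Q_0(t)+\epsilon$ and $Q_1(s)>Q_0(s)+2\epsilon\ge Q_1(t)+\epsilon$. Hence
$$R\subseteq R_0\cap R_1\subseteq\{s>t\}.$$

For $z\in(0,1)$, put
$$\alpha(z)=|\{t:(z,t)\in R_1\}|,\qquad \beta(z)=|\{s:(s,z)\in R\}|.$$
The first section is an interval starting at $0$, and $\alpha(z)\le z$. The second is an interval ending at $1$, and $\beta(z)\le1-z$. These two numbers are the error rates of the threshold $\mathbb 1[v\ge Q_1(z)-\epsilon]$, so
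$$\ell(\alpha(z),\beta(z))\ge L^*\qquad\text{for every }z.\tag{5}$$

We will use only that each $Q_i$ is nondecreasing and maps the uniform law to $P_i$. We may therefore *reflect* the problem, replacing $(Q_0(z),Q_1(z))$ by $(-Q_1(1-z),-Q_0(1-z))$. This preserves (4) and $L^*$. It moves the regions by $(s,t)\mapsto(1-t,1-s)$ and exchanges the roles of $R_0$ and $R_1$.

*Case 1: $L^*\le3/4$.* Write $L^*=2\delta-\delta^2$ with $\delta\in[0,1/2]$. The tangent plane of $\ell$ at $(\delta,0)$ gives
$$\ell(\alpha,\beta)\le L^*+(2-2\delta)(\alpha-\delta)+(2-\delta)\beta.$$
Since $2-\delta\le\frac32(2-2\delta)$, inequality (5) and the symmetry of $\ell$ imply
$$\alpha+\tfrac32\beta\ge\delta,\qquad \beta+\tfrac32\alpha\ge\delta.\tag{6}$$
Split $R_1$ along $t=\delta$, and use $R\subseteq R_1$ above that line:
$$|R_1|\ge\int_0^1\min(\alpha,\delta)\,dz+\int_\delta^1\beta\,dz.$$
Adding $\frac12|R|=\frac12\int_0^1\beta\,dz$ and applying (6), we get
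$$|R_1|+\tfrac12|R|\ge\int_0^\delta\big(\alpha+\tfrac12\beta\big)dz+\int_\delta^1\big(\min(\alpha,\delta)+\tfrac32\beta\big)dz\ge\frac{\delta^2}2+\delta(1-\delta)=\frac{L^*}2.$$
Reflection gives the same bound for $|R_0|+\frac12|R|$. The two bounds add to $L_{\rm raw}(\epsilon)\ge L^*$.

Now assume the conditions for strictness. If $\delta=0$, then $L^*=0<L_{\rm raw}(\epsilon)$. If $\delta>0$, then (6) gives $\alpha+\beta/2\ge\delta/2+\alpha/4$. Equality would thus force $\beta(z)=\delta$ for almost every $z<\delta$. Since $Q_1$ is strictly increasing, $P_0$ would give no mass to some interval while giving mass to both sides of it. This contradicts the assumption on its support.

*Case 2: $L^*>3/4$.* Let $U=\{s>t>\frac12\}$ and $V=\{t<s<\frac12\}$. On the triangle $\{s>t\}$, define a weight $k\le1$ by $k=\frac54-s$ on $U$, $k=\frac34$ on $V$, and $k=1$ elsewhere. Put
$$k'=(1-k)+\tfrac12+\tfrac14(\mathbb 1_U-\mathbb 1_V).$$
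Thus $k'=s+\frac12$ on $U$ and $k'=\frac12$ elsewhere. Because $R\subseteq R_1$,
$$|R_1|+\tfrac12|R|+\tfrac14\big(|R\cap U|-|R\cap V|\big)\ge\iint_{R_1}k+\iint_Rk'=\int_0^1c(z)\,dz,\tag{7}$$
where
$$c(z)=\begin{cases}\frac34\alpha+\frac12\beta,&z<\frac12,\\[2pt] \min(\alpha,\frac12)+(\frac54-z)(\alpha-\frac12)_++\frac32\beta-\frac12\beta^2,&z>\frac12.\end{cases}$$
Write $q(x,y)=x^2+xy+y^2$, and note that $q(x,y)\ge\frac34y^2$.

For $z<\frac12$, we use the identity $\ell(\alpha,\beta)=\frac14+\frac32\alpha+\beta-q(\alpha,\beta-\frac12)$. With (5) it gives $c(z)>\frac12(L^*-\frac14)$. The inequality is strict because $q=0$ would force $\ell=\frac34<L^*$.

For $z>\frac12$, put $x=\alpha-\frac12$, $y=\frac32\beta-\frac12\beta^2\ge0$ and $\theta=\frac54-z\in(0,1)$. The identity $\ell(\alpha,\beta)=\frac34+x+\frac32\beta-q(x,\beta)$ gives $x+y\ge L^*-\frac34>0$. For either sign of $x$, it follows that
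$$c(z)-\tfrac12=\min(x,0)+\theta x_++y\ge\theta(x+y)\ge\theta\,(L^*-\tfrac34).$$

Since $\int_{1/2}^1\theta\,dz=\frac14$, we conclude that
$$\int_0^1c(z)\,dz>\tfrac14(L^*-\tfrac14)+\tfrac14+\tfrac14(L^*-\tfrac34)=\frac{L^*}2.$$
Reflection exchanges $U$ and $V$. When we add (7) to its reflection, the terms involving $U$ and $V$ cancel, leaving $L_{\rm raw}(\epsilon)>L^*$. ∎

**Corollary 2.3.** *In the binary additive model, suppose that the classes are balanced or that $\eta$ is symmetric. With no other assumption on $\eta$, one threshold satisfies $T_{\rm disc}\ge T_{\rm raw}(\epsilon)$ for all $\epsilon\in[0,1/2)$.*

**Proof.** Here $Q_1-Q_0=1$, so Theorem 2.2 covers balanced classes. If $\eta$ is symmetric, a threshold with error rates $(\alpha,\beta)$ has a mirror image with error rates $(\beta,\alpha)$. By (2), their losses average to $\ell(\alpha,\beta)$ for any class proportions. By (1), the raw loss does not depend on the proportions. ∎

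### 2.3 Both hypotheses are needed

**Proposition 2.4.**

*(i) For every $\epsilon\in[1/2,1)$, there is a balanced additive model with symmetric noise in which $T_{\rm raw}(\epsilon)\ge T_{\rm disc}+7/648$ for every discretization.*

*(ii) For every $\epsilon\in(0,1/6)$, there are unbalanced classes with $Q_1-Q_0\ge\frac12-\epsilon>2\epsilon$ for which the raw reward beats every discretization.*

**Proof.** (i) Let $\eta$ have four atoms spaced $\epsilon$ apart, with masses $(4,5,5,4)/18$. Then $G(\epsilon)=56/324$ and $P(\eta-\eta'\ge1-\epsilon)=121/324$. So $1-L_{\rm raw}(\epsilon)=91/324$.

For a threshold, $1-\alpha-\beta$ is the mass that $\eta$ gives to a half-open interval of length one. Such an interval holds at most two atoms. The value of $1-\ell=(1-\alpha-\beta)^2-\alpha\beta$ is $84/324$ for the middle pair, $81/324$ for an outer pair, and at most $25/324$ otherwise. Proposition 2.1 completes the argument.

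(ii) Take $P(u=0)=3/4$, so that $w_0=9/10$. On the points $0,\ \frac12-\epsilon,\ \frac12,\ \frac12+\epsilon,\ 1$, let
$$P_0=(85,5,5,5,0)/100,\qquad P_1=(0,11,15,20,54)/100.$$
The quantile gap is at least $\frac12-\epsilon$. By (3), tying the second and third points gains $3\cdot10^{-4}$, and tying the third and fourth gains $5\cdot10^{-4}$. Every other pair has negative gain.

The raw reward ties exactly the two profitable pairs. A discretization that ties both must also tie the second point with the fourth, so every discretization does strictly worse. ∎

## 3 Discretization under Symmetric Noise

A law is *symmetric unimodal* if it has an even density that is nonincreasing on $(0,\infty)$, together with a possible atom at $0$. By Khinchine's theorem [2], these are exactly the mixtures of uniform laws on $[-W/2,W/2]$ with $W\ge0$.

We will condition on the widths $W\ge W'$ of two independent noises. Put $M=(W+W')/2$ and $d=(W-W')/2$. For $W'>0$ and $t\ge0$,
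$$G(t)=\frac{(M-t)_+^2-(d-t)_+^2}{2WW'},\qquad -G'(t)=\frac{\min(W',(M-t)_+)}{WW'}.\tag{8}$$
In particular, $G$ is convex on $[0,\infty)$, and this also holds when $W'=0$. The difference $\eta-\eta'$ has no atom away from $0$, so for $\epsilon<1$ the terms in (1) equal $G(k-\epsilon)$.

If $W'\le1$, Jensen's inequality for the convex tail function of $\eta$ gives
$$G(k-\tfrac12)\ge P(\eta>k-\tfrac12)\qquad(k\ge1).\tag{9}$$

### 3.1 The midpoint threshold is safe up to tolerance $2-\sqrt2$

**Lemma 3.1.** *Let $\eta,\eta'$ be independent and symmetric unimodal, with possibly different laws. Put $G(t)=P(\eta-\eta'>t)$, $p=P(\eta>\frac12)$ and $p'=P(\eta'>\frac12)$. For $0\le\epsilon\le2-\sqrt2$,*
$$K:=G(1-\epsilon)+2G(\epsilon)-(2p+2p'-3pp')\ge0.$$

**Proof.** $K$ is bilinear and symmetric in the two laws, so we may condition on widths $W\ge W'$. If $W'\le1$, then $p'=0$. Convexity and (9) give $G(1-\epsilon)+G(\epsilon)\ge2G(\frac12)\ge2p$, as required.

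If $W'>1$, then $p=(W-1)/(2W)$, and similarly for $p'$. Using (8) and $WW'=M^2-d^2$, we find
$$4WW'K=2(2-4\epsilon+\epsilon^2)+\Big[(M-1-2\epsilon)^2+5d^2-2(d-1+\epsilon)_+^2-4(d-\epsilon)_+^2\Big].\tag{10}$$
The first term is nonnegative for $\epsilon\le2-\sqrt2$. Since $M>d+1$ and $x\mapsto x_+^2$ is convex,
$$(M-1-2\epsilon)^2+5d^2\ge(d-2\epsilon)_+^2+5d^2\ge6(d-\epsilon/3)_+^2.$$
Since $\epsilon/3\le\min(\epsilon,1-\epsilon)$, the bracket in (10) is nonnegative too. ∎

**Theorem 3.2.** *Consider the binary additive model with symmetric unimodal noise and any class proportions. The threshold $\tau=1/2$ satisfies $T_{\rm disc}\ge T_{\rm raw}(\epsilon)$ for $0\le\epsilon\le2-\sqrt2$. The inequality is strict if $\epsilon<2-\sqrt2$ and $T_{\rm raw}(\epsilon)<1$. For every $\epsilon\in(2-\sqrt2,1)$, it fails for uniform noise of width $1+2\epsilon$.*

**Proof.** The midpoint has loss $\ell(p,p)=4p-3p^2$, so $L_{\rm raw}-L_{\rm disc}=K\ge0$.

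If $\epsilon<2-\sqrt2$ and $K=0$, then (10) shows that the two widths almost surely do not both exceed one. They are independent and identically distributed, so $p=0$ and both losses vanish.

For the last claim, put $d=0$ and $M=1+2\epsilon$ in (10). ∎

So the midpoint can lose even under uniform noise. Moving the threshold repairs this.

**Proposition 3.3.** *Let the utility be binary and the noise uniform of width $W\ge1$. For any class proportions, one of the thresholds $\tau=W/2$ and $\tau=1-W/2$ satisfies, for all $\epsilon\in[0,1)$,*
$$T_{\rm disc}-T_{\rm raw}(\epsilon)\ge\frac{(W-2)^2}{6W^2}+\frac3{4W^2}\Big(\epsilon-\frac{W+1}3\Big)^2>0.$$

**Proof.** These thresholds have error rates $(1-1/W,0)$ and $(0,1-1/W)$. By (2), one of them has loss at most $1-W^{-2}$. By (8),
$$W^2L_{\rm raw}(\epsilon)=\tfrac12(W-1+\epsilon)^2+(W-\epsilon)^2=\tfrac13(2W-1)^2+\tfrac32\big(\epsilon-\tfrac{W+1}3\big)^2.$$
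Subtract and halve. The resulting bound vanishes only at $W=2$, $\epsilon=1$. ∎

At $W=1$, this is the gap of at least $1/6$ proved in [1].

### 3.2 The two classes may have different noise

**Theorem 3.4.** *Let the classes be balanced, and let class $i$ have reward $i+\eta_i$. Suppose $\eta_0$ and $\eta_1$ are symmetric unimodal, for example centered Gaussians with any two variances. For each $\epsilon\in[0,1/2]$, one of $\mathbb 1[v>\epsilon]$ and $\mathbb 1[v\ge1-\epsilon]$ satisfies $T_{\rm disc}\ge T_{\rm raw}(\epsilon)$.*

Gaussians with unequal variances violate (4) in one tail, so this does not follow from Theorem 2.2.

**Proof.** Put $\Gamma(x,y)=\frac23(x+y)-xy$. Then $\ell(\alpha,\beta)=\Gamma(\alpha,\beta)+\Gamma(\alpha,\alpha)+\Gamma(\beta,\beta)$.

Apply Lemma 3.1 at tolerance $1/2$ to rescaled noises. For independent symmetric unimodal $\eta,\eta'$ and all $t>0$, it gives
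$$P(\eta-\eta'>t)\ge\Gamma\big(P(\eta>t),P(\eta'>t)\big).$$
By right-continuity, this also holds at $t=0$.

Let $\alpha_+=P(\eta_1>\epsilon)$ and $\alpha_-=P(\eta_1>1-\epsilon)$, and define $\beta_\pm$ in the same way from $\eta_0$. Then
$$L_{\rm raw}(\epsilon)\ge\Gamma(\alpha_-,\beta_-)+\Gamma(\alpha_+,\alpha_+)+\Gamma(\beta_+,\beta_+).$$
The two thresholds have error rates $(\alpha_-,\beta_+)$ and $(\alpha_+,\beta_-)$.

Put $A=\alpha_+-\alpha_-\ge0$ and $B=\beta_+-\beta_-\ge0$. If $A\ge B$, then, since $\alpha_-\le\alpha_+\le\frac12$,
$$L_{\rm raw}(\epsilon)-\ell(\alpha_-,\beta_+)\ge A\big(\tfrac43-\alpha_+-\alpha_-\big)-B\big(\tfrac23-\alpha_-\big)\ge0.$$
If $B\ge A$, the symmetric computation applies to the other threshold. ∎

### 3.3 Gaussian scale mixtures keep the full range of tolerances

A *Gaussian scale mixture* is a law of the form $\sigma Z$, where $Z$ is standard normal and $\sigma>0$ is an independent random scale. This class allows each response its own variance. It includes the Student $t$, Laplace and logistic laws [3].

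**Theorem 3.5.** *Consider the binary additive model with any class proportions, and let the noise be any Gaussian scale mixture. The threshold $\tau=1/2$ satisfies $T_{\rm disc}>T_{\rm raw}(\epsilon)$ for every $\epsilon\in[0,1)$.*

We prove this in Appendix A. Constant $\sigma$ gives the Gaussian theorem of [1], which our proof does not use.

### 3.4 Rounding handles any number of utility levels

With more than two levels, we discretize by rounding the reward to the nearest integer.

**Theorem 3.6.** *Consider the additive model with symmetric unimodal noise, any number of utility levels and any class proportions. For $0\le\epsilon\le2/7$, rounding satisfies*
$$T_{\rm disc}-T_{\rm raw}(\epsilon)\ge\tfrac12\big(G(\epsilon)-G(2/7)\big)\ge0.$$
*The gap is positive if $\epsilon<2/7$ and the raw reward has $\mathrm{Spec}(\epsilon)<1$. For every $\epsilon\in(2/7,1)$ and $m\ge2$, there are class proportions and a uniform noise for which the raw reward beats rounding.*

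The proof is in Appendix B. At large tolerances, no other discretization can restore the guarantee, even for Gaussian noise. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$.

**Proposition 3.7.** *Fix $\epsilon\in(1/\sqrt2,1)$. Let $\eta\sim\mathcal N(0,\sigma^2)$ and $p=\bar\Phi(1/(2\sigma))$, and take $m=\lfloor1/p\rfloor$ equally likely levels. Then $L_{\rm raw}(\epsilon)/L^*\to0$ as $\sigma\to0$.*

**Proof.** We have $\lambda_k\le2/m\le4p$, so (1) gives
$$L_{\rm raw}(\epsilon)\le2\bar\Phi\Big(\frac\epsilon{\sqrt2\sigma}\Big)+4p\sum_{k\ge1}\bar\Phi\Big(\frac{k-\epsilon}{\sqrt2\sigma}\Big)=o(p).$$
The first term is $o(p)$ because $\epsilon/\sqrt2>1/2$, and the sum tends to zero.

Now fix a discretization $f$ and an index $i\in\{0,\dots,m-2\}$. Suppose first that $f$ is constant on $[i,i+1]$. For small $\sigma$, responses from levels $i$ and $i+1$ then tie with probability at least $P(0\le\eta\le1)^2\ge1/5$. This contributes at least $2/(5m^2)\ge2p/(5m)$ to $1-D$.

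Otherwise $f$ increases on $[i,i+\frac12]$ or on $[i+\frac12,i+1]$. In the first case, two responses from level $i$ are separated whenever one noise is at most $0$ and the other is at least $\frac12$. This event has probability $p$. The second case is symmetric, with level $i+1$. Each level is charged at most twice, so the index $i$ contributes at least $p/(2m)$ to $1-\mathrm{Spec}$.

Summing over $i$ gives $L^*\ge(m-1)\cdot2p/(5m)\ge p/5$. ∎

### 3.5 Related formulations

The score $T$, the additive model and the comparison with the midpoint threshold are due to Viswanathan et al. [1], the closest prior work. Comparison at a tolerance is Luce's semiorder [4], whose ties need not be transitive. Proposition 2.4(ii) exploits exactly this feature. Mao, Mohri and Zhong [5] study ranking with abstention on nearby inputs, with a focus on surrogate losses.

Distribution-free inequalities for differences of i.i.d. variables include the 123 theorem of Alon and Yuster [6], and Bellec and Fritz [7] give a general framework for such problems. In Theorem 2.2, we average over thresholds anchored at a sampled response. This idea resembles the pivot method of Ailon, Charikar and Newman [8].

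Reducing unimodal laws to uniform components is a standard technique, used for example by He, Tkocz and Wyczesany [9]. Mattner [10] bounds the tail of a symmetric sum from below by the tails of its terms, which is the type of estimate used in Theorem 3.4.

## 4 Limitations

Our results concern the pairwise score $T$. They do not analyze the dropout-based clustering algorithm of [1] or the policies trained with it. The threshold in Theorem 2.2 depends on the class laws, so in practice it must be estimated.

Three questions remain open here. We do not know whether discretizations with several thresholds extend Corollary 2.3 to unbalanced classes with asymmetric noise. We do not know the largest valid tolerance for class-dependent noise in Theorem 3.4. For multi-level Gaussian noise, we locate the critical tolerance of the best discretization only within $[2/7,1/\sqrt2]$.

## 5 Conclusion

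The advantage of discretization does not depend on uniform or Gaussian noise. For two balanced classes, it is enough that their quantiles differ by more than twice the tolerance, and the factor two cannot be lowered. Assumptions on the shape of the noise give explicit thresholds, allow unequal variances, and cover any number of utility levels. With many levels, however, some restriction on the tolerance is necessary.

## Appendix A: Proof of Theorem 3.5 (Gaussian scale mixtures)

As in Theorem 3.2, $L_{\rm raw}-L_{\rm disc}$ is the bilinear quantity $K$. Condition on the two scales $\sigma\ge\sigma'$, and put
$$x=\frac1{2\sigma}\le y=\frac1{2\sigma'},\qquad h^{-2}=x^{-2}+y^{-2},\qquad p=\bar\Phi(x),\qquad p'=\bar\Phi(y).$$
Then $G(t)=\bar\Phi(2ht)$, so it suffices to prove
$$\bar\Phi(2h(1-\epsilon))+2\bar\Phi(2h\epsilon)>2p+2p'-3pp'.\tag{11}$$
Write $\psi=2\Phi-1$. We use the following values, rounded to five decimals:

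| $z$ | 0.8 | 0.9 | 1 | 1.2 | 1.5 |
|---|---|---|---|---|---|
| $\Phi(z)$ | 0.78814 | 0.81594 | 0.84134 | 0.88493 | 0.93319 |
| $\varphi(z)$ | | 0.26609 | 0.24197 | 0.19419 | |

**Case 1: $h\ge0.8$.** The left side of (11) has the form $\bar\Phi(h-z)+2\bar\Phi(h+z)$. Over $z\in\mathbb R$, this is smallest at $z_*=(\log2)/(2h)$, where
$$\varphi(h-z_*)=2\varphi(h+z_*)=\sqrt2\,\varphi(h)e^{-z_*^2/2}.$$
The Mills ratio $\bar\Phi(t)/\varphi(t)=\int_0^\infty e^{-ts-s^2/2}ds$ is convex in $t$. Since $z_*<0.434$, the left side of (11) is therefore at least
$$2\sqrt2\,e^{-z_*^2/2}\,\bar\Phi(h)>2.57\,\bar\Phi(h).$$

For the right side, note that $z^2\bar\Phi(z)$ is log-concave on $(0,\infty)$. At $z=1.2$, its value is below $0.16571$ and its logarithmic derivative lies in $(-0.021,0)$. The tangent bound gives $z^2\bar\Phi(z)<0.17$ for all $z>0$.

Write $x=\nu h$ and $y=\nu'h$, so that $\nu^{-2}+\nu'^{-2}=1$. The normal hazard rate is increasing, so $\bar\Phi(\nu h)/\bar\Phi(h)$ is nonincreasing in $h$ for each $\nu\ge1$. Comparing with $h=0.8$ gives
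$$2p+2p'\le\frac{2\cdot0.17}{0.64\,\bar\Phi(0.8)}\,\bar\Phi(h)<2.51\,\bar\Phi(h).$$
This proves (11) in Case 1.

For the remaining cases, put $A=\psi(x)$ and $B=\psi(y)$. Then (11) is equivalent to
$$\Psi:=\psi(2h\epsilon)+\tfrac12\psi(2h(1-\epsilon))<\tfrac14(1+A+B+3AB).\tag{12}$$
The function $\psi$ is concave on $[0,\infty)$. For $z_0\in\{0.9,1\}$, we have $\frac12\psi(z)\le\varphi(0)z\le\psi'(z_0)z$ for all $z\ge0$. Bounding the first term of $\Psi$ by the tangent at $z_0$ gives $\Psi\le\psi(z_0)+\psi'(z_0)(2h-z_0)$. Hence
$$\Psi\le0.2+0.97h\qquad\text{and}\qquad\Psi\le0.153+1.065h.\tag{13}$$

**Case 2: $h<0.8$ and $y\ge1.5$.** Here $B>0.866$. Concavity gives $A\ge\psi(h)\ge0.72h$. So the right side of (12) is at least $0.4665+0.6476h$, which exceeds $0.2+0.97h$ on $[0,0.8]$.

**Case 3: $h<0.8$ and $y<1.5$.** We first show that $s\mapsto s/\psi(\sqrt s)^2$ is convex. It equals $\frac\pi2J(s)^{-2}$, where $J(s)=\int_0^1e^{-st^2/2}dt$. Let $\langle\cdot\rangle$ denote expectation under the density $e^{-st^2/2}/J(s)$ on $[0,1]$. The second derivative of $J^{-2}$ has the sign of $3\langle t^2\rangle^2-\langle t^4\rangle$.

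With $\kappa=e^{-s/2}/J(s)$, integration by parts gives $s\langle t^2\rangle=1-\kappa$ and $s\langle t^4\rangle=3\langle t^2\rangle-\kappa$. Therefore
$$3\langle t^2\rangle^2-\langle t^4\rangle=\frac\kappa s\big(1-3\langle t^2\rangle\big)\ge0,$$
because a decreasing density on $[0,1]$ has $\langle t^2\rangle\le1/3$.

This convex function tends to $\pi/2$ as $s\to0$ and is below $3$ at $s=9/4$. The chord bound yields
$$\psi(z)^{-2}\le\frac\pi{2z^2}+0.64\qquad(0<z\le1.5).$$
Set $\mu=(\pi/(4h^2)+0.64)^{-1/2}$, so that $\mu<0.74$. Then $2/(AB)\le A^{-2}+B^{-2}\le2\mu^{-2}$. It follows that $AB\ge\mu^2$ and $A+B\ge2\mu$. Moreover,
$$h=\tfrac{\sqrt\pi}2\,\mu\,(1-0.64\mu^2)^{-1/2}\le\tfrac{\sqrt\pi}2\,\mu\,(1+0.45\mu^2).$$
The last step holds by convexity in $\mu^2$, after checking $\mu=0$ and $\mu=0.74$. The second bound in (13) now gives
$$1+A+B+3AB-4\Psi\ge0.388-1.776\mu+3\mu^2-1.7\mu^3.$$
The derivative of this cubic has negative discriminant, so the cubic is decreasing. Its value at $\mu=0.74$ exceeds $0.027$. This proves (12). ∎

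## Appendix B: Proof of Theorem 3.6 (multi-level utility)

Let $[\cdot]$ denote rounding to the nearest integer, and put $H(k)=P([\eta]-[\eta']\ge k)$. Rounding has loss $2H(1)+\sum_k\lambda_kH(k)$. We will prove that, at $\epsilon=2/7$,
$$2G(\epsilon)+G(k-\epsilon)\ge2H(1)+H(k)\qquad\text{for every }k\ge1.\tag{14}$$

This suffices for the lower bound. For $\epsilon<2/7$, convexity gives $G(k-\frac27)-G(k-\epsilon)\le G(\epsilon)-G(\frac27)$. So the left side of (14) exceeds its value at $2/7$ by at least $G(\epsilon)-G(\frac27)$, and we average over $k$ with weights $\lambda_k$. The strictness claim follows because a convex tail function is strictly decreasing wherever it is positive.

Now set $\epsilon=2/7$ and condition on the widths $W\ge W'$. Put
$$I=G(\tfrac27)-G(\tfrac12),\qquad \Delta_k=H(k)-G(k-\tfrac12).$$
By convexity, $G(k-\frac12)-G(k-\frac27)\le I$. So (14) follows whenever
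$$I\ge2\Delta_1+\Delta_k.\tag{15}$$

**Case 1: $W'\le1$.** Here $[\eta']=0$ almost surely. Then (9) gives $\Delta_k\le0$ for all $k$, and (15) holds.

**Case 2: $1<W'\le W<3$.** We prove (14) directly. Both rounded noises lie in $\{-1,0,1\}$. With $p,p'$ as in Lemma 3.1, we have $H(1)=p+p'-3pp'$, $H(2)=pp'$, and $H(k)=0$ for $k\ge3$. Thus
$$4WW'H(1)=M^2-d^2+2M-3,\qquad 4WW'H(2)=M^2-d^2-2M+1.$$
For any $\epsilon\in[0,1)$, formula (8) gives
$$\begin{aligned}4WW'\big(2G(\epsilon)+G(1-\epsilon)-3H(1)\big)={}&3\Big(M-\frac{5+2\epsilon}3\Big)^2+\frac23(2-7\epsilon)(2-\epsilon)\\&+\big[3d^2-2(d-1+\epsilon)_+^2-4(d-\epsilon)_+^2\big].\end{aligned}\tag{16}$$
Since $d<1$, we have $(d-\frac57)_+\le\frac27d$ and $(d-\frac27)_+\le\frac57d$. At $\epsilon=2/7$, the bracket is therefore at least $(3-\frac{108}{49})d^2\ge0$. This proves (14) for $k=1$.

Similarly,
$$4WW'\big(2G(\tfrac27)-2H(1)-H(2)\big)=\big(M-\tfrac{15}7\big)^2+\tfrac{36}{49}+3d^2-4(d-\tfrac27)_+^2>0,$$
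which proves (14) for every $k\ge2$.

**Case 3: $W'>1$ and $W\ge3$.** We compute $\Delta_k$ by comparing areas. For real $h,h'$, let $e(h,h')$ be the area of
$$\{v\le h,\ v'\le h',\ [v]+[v']\ge k\}$$
minus the area of
$$\{v\le h,\ v'\le h',\ v+v'>k-\tfrac12\}.$$
Write $h=n+f$ and $h'=n'+f'$, with $n,n'$ integers and $|f|,|f'|\le\frac12$. Put $j=n+n'-k$ and $c=\frac18-\frac12(f^2+f'^2)$.

The second area is $\frac12(j+f+f'+\frac12)_+^2$. The first is zero if $j<0$. If $j\ge0$, counting unit cells shows that it equals
$$(f+\tfrac12)(f'+\tfrac12)+j(f+f'+1)+\tfrac12j(j-1)=\tfrac12\big(j+f+f'+\tfrac12\big)^2+c.$$
Hence
$$e(h,h')=\begin{cases}c,&j\ge1,\\ c+\frac12(-f-f'-\frac12)_+^2,&j=0,\\ -\frac12(f+f'-\frac12)_+^2,&j=-1,\\ 0,&j\le-2.\end{cases}$$
Since $(\pm f\pm f'-\frac12)_+\le|f|$, we always have $e\le\frac18$.

Take $h=W/2$ and $h'=W'/2$, with $f,f'\in[-\frac12,\frac12)$. Then $n\ge2$ and $n\ge n'\ge1$. By the symmetry of $\eta'$ and inclusion–exclusion over the rectangle $[-h,h]\times[-h',h']$,
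$$WW'\Delta_k=e(h,h')-e(h,-h').$$
The corners $(-h,\pm h')$ contribute nothing, because both areas vanish there.

The corner $(h,-h')$ has index $j'=n-n'-k$ and the same value of $c$. The corner $(h,h')$ has index $j'+2n'$. There are three possibilities:

- If $j'\ge0$, then $e(h,h')=c\le e(h,-h')$, so $\Delta_k\le0$.
- If $j'=-1$, then $WW'\Delta_k=c+\frac12(f-f'-\frac12)_+^2\le\frac18$.
- If $j'\le-2$, then $WW'\Delta_k=e(h,h')\le\frac18$.

So $WW'\Delta_k\le\frac18$ for every $k$. By (8), we also have $WW'I\ge\frac3{14}\min(W',M-\frac12)$.

If $n>n'$, then $\Delta_1\le0$ and $WW'I\ge\frac3{14}>\frac18$. If $n=n'$, then $W'\ge3$ and $WW'I\ge\frac{15}{28}>\frac38$. In both situations (15) holds.

**Sharpness.** Fix $\epsilon\in(2/7,1)$, and take uniform noise of width $W=(5+2\epsilon)/3\in(1,3)$. Put all the utility mass on two adjacent levels, so that $\lambda_1=1$. Formula (16) with $d=0$ gives
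$$L_{\rm raw}(\epsilon)-L_{\rm disc}=\frac{(2-7\epsilon)(2-\epsilon)}{6W^2}<0.$$
By continuity, the inequality persists when the other levels receive small positive mass. ∎
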